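# Learning Differential Operators by Marginal Likelihood: Sharp Thresholds for Consistency and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed Gaussian processes estimate the unknown coefficients of a linear differential equation by treating them as kernel hyperparameters and maximizing the marginal likelihood. Although the method is widely used, it has not been known whether it recovers the true coefficients. We answer this question for Matérn priors with fitted amplitude and length-scales, without assuming that the solution lies in the associated reproducing kernel Hilbert space (RKHS). Suppose that we observe $n$ noisy values of the solution and $m\gtrsim n$ noisy values of the forcing term in dimension $d$, and that the solution has $\beta$ derivatives beyond the order of the equation. Below a saturation level set by the kernel, the estimator is consistent for all such problems if and only if $m=O(n^{1+2\beta/d})$. It is therefore universally consistent for balanced samples, while additional valid measurements of the forcing term can make it inconsistent. For elliptic operators, it is asymptotically normal and efficient when $m=O(n^{1/2+\beta/d})$, and this exponent is also sharp.

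**Keywords:** physics-informed machine learning, Gaussian processes, marginal likelihood, universal consistency, semiparametric efficiency

## 1 Introduction

Many physical systems obey a differential equation whose form is known but whose coefficients, such as a diffusivity or a reaction rate, must be learned from data. Raissi et al. (2017) proposed a simple method for this task. A Gaussian process prior on the solution $u$ induces a joint Gaussian prior on $(u,\mathcal D_\theta u)$, whose covariance depends on the coefficients $\theta$. One then fits $\theta$ together with the other hyperparameters by maximizing the marginal likelihood. The same principle underlies latent force models (Álvarez et al., 2013) and physics-informed priors for calibration (Spitieris and Steinsland, 2023). It requires neither a numerical solver nor boundary conditions.

Unlike a length-scale, the parameter $\theta$ has a true value. Does the marginal likelihood find it? To our knowledge this question has remained open, even for solutions in the RKHS of the prior. Standard likelihood theory does not apply, because the solution is a fixed function and not a draw from the prior. Moreover, $\theta$ plays two roles. It specifies the relation between the two observed functions, and it also determines how much the prior lets the forcing term vary at each location. The likelihood may prefer a wrong relation in exchange for a better prior on the forcing term.

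We determine when each role dominates. Sections 2 and 3 describe the problem and the estimator. Section 4 states the results, which are proved in the appendices. Our contributions are the following.

1. We prove consistency on Lipschitz domains, without ellipticity, under a condition linking the two sample sizes to the smoothness of the solution. For comparable sample sizes, the solution needs only the smoothness required to write the equation.
2. We show that this condition is necessary. When it fails, the estimator can select an endpoint of the parameter interval with probability approaching one.
3. For elliptic operators, we derive a first-order expansion of the estimator. It gives efficiency without matching the kernel to the smoothness of the solution.
4. We show that the exponent in the condition for efficiency cannot be improved.

## 2 Learning an operator from two samples

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We write $H^t=H^t(\Omega)$, with norm $\|\cdot\|_t$. Consider the operators

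$$\mathcal D_\theta=\mathcal P_0+\sum_{k=1}^p\theta_k\mathcal P_k,\qquad\theta\in\Theta,$$

where $\Theta\subset\mathbb R^p$ is compact and the $\mathcal P_k$ are linear differential operators of order at most $s\ge1$, with real coefficients in $C^\infty(\overline\Omega)$. For unknown $\theta^*\in\Theta$ and $u^*\in H^s$, let $f=\mathcal D_{\theta^*}u^*$. We observe

$$y_i=u^*(x_i)+\epsilon_i\quad(i\le n),\qquad w_j=f(z_j)+\eta_j\quad(j\le m),$$

and wish to estimate $\theta^*$. Measurements of the solution are usually the scarce ones, so we let $n\to\infty$ with $m=m(n)$ and $n=O(m)$.

### 2.1 A medium with an inclusion

All our negative results concern the following problem.

**Example 1.** Let $\chi:\overline\Omega\to[0,1]$ be smooth, equal to $1$ on an open ball $\Omega_1\subset\Omega$ and to $0$ on a cube $Q_0\subset\Omega$. Take

$$\mathcal D_\theta=-(1+\theta\chi)\Delta,\qquad\Theta=[0,2],\qquad\theta^*=1.$$

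The parameter is the contrast between an inclusion and the surrounding medium.

### 2.2 Related settings

**Kernel methods with a known operator.** When $\theta^*$ is given, the posterior mean is a physics-informed kernel estimator of $u^*$. Such estimators are analyzed by Chen, Hosseini, Owhadi and Stuart (2021) and by Doumèche et al. (2024). Bona-Pellissier et al. (2026) prove universal consistency under the two-sample design above, using density of the RKHS in $H^s$. We use their density lemma for the Gaussian kernel. These analyses do not cover selecting the operator by marginal likelihood.

**Empirical Bayes.** Szabó et al. (2013) show that fitting the amplitude of a Gaussian prior adapts to unknown smoothness in the white noise model, up to a saturation level. Appendix B proves an analogous statement for random designs, uniformly over the operator. Chen, Owhadi and Stuart (2021) study the recovery of a regularity parameter when the data are drawn from the prior family.

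**Parameter estimation in differential equations.** Asymptotic theory exists for other estimators, including generalized profiling (Qi and Zhao, 2010; Xun et al., 2013) and methods based on the weak form of the equation (Brunel et al., 2014). We use the weak form as a proof device. Our efficiency proof follows the least favorable path argument of Mammen and van de Geer (1997) and Murphy and van der Vaart (2000). Here it must also handle a log-determinant and a data-dependent penalty.

**Bias induced by a prior.** Castillo (2012) shows that a Gaussian prior on a nuisance function can bias a finite-dimensional parameter. Tuo and Wu (2016) show that calibrating an imperfect simulator can give a limit that depends on the kernel. The inconsistency found below occurs with an exact physical model, and survives fitting the amplitude and length-scales.

## 3 The marginal likelihood estimator

Let $k_\ell$ be the Matérn kernel of smoothness $\nu>s$, with a vector of length-scales $\ell$ in a compact set $\mathcal L\subset(0,\infty)^d$. Set

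$$\kappa=\nu+d/2-s>d/2,\qquad\tau=s+\kappa.$$

The RKHS $\mathcal H_\ell$ of $k_\ell$ on $\Omega$ is $H^\tau$, with norms equivalent uniformly in $\ell$ (Wendland, 2004, Chapter 10). Comparing spectral densities also gives

$$\|g\|_{\mathcal H_\ell}\le(1+C|\ell-\ell'|)\|g\|_{\mathcal H_{\ell'}}.\tag{1}$$

We take the noise variances to be known, and rescale $u$ and $\mathcal D_\theta$ so that both equal one. Write $\zeta=(\theta,a,\ell)$. Under the prior $u\sim\mathrm{GP}(0,ak_\ell)$, the vector $Y=(y,w)$ has covariance $I+K_\zeta$, where

$$K_\zeta=a\begin{pmatrix}k_\ell(x_i,x_{i'})&\mathcal D_\theta^{(2)}k_\ell(x_i,z_{j'})\\ \mathcal D_\theta^{(1)}k_\ell(z_j,x_{i'})&\mathcal D_\theta^{(1)}\mathcal D_\theta^{(2)}k_\ell(z_j,z_{j'})\end{pmatrix}.$$

The superscript indicates the argument on which the operator acts. The estimator $\hat\zeta=(\hat\theta,\hat a,\hat\ell)$ is any measurable minimizer of

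$$M(\zeta)=Y^\top(I+K_\zeta)^{-1}Y+\log\det(I+K_\zeta)\tag{2}$$

over $\Theta\times[0,\infty)\times\mathcal L$. A minimizer exists because $M$ is continuous and tends to infinity with $a$, uniformly in $(\theta,\ell)$.

## 4 Theoretical analysis of the estimator

### 4.1 Assumptions

**Assumption 1 (Sampling).** All design points and noise variables are independent. The $x_i$ and $z_j$ have densities $p_X$ and $p_Z$, bounded above and away from zero on $\Omega$. Within each sample, the noise is identically distributed, centered and sub-Gaussian, with variance one.

**Assumption 2 (Order).** Each $\mathcal D_\theta$, $\theta\in\Theta$, has a coefficient of order $s$ that is not identically zero.

This allows elliptic, parabolic and hyperbolic equations, with time treated as a coordinate.

**Assumption 3 (Identifiability).** The functions $\mathcal P_1u^*,\dots,\mathcal P_pu^*$ are linearly independent in $L^2$.

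If this fails at an interior point $\theta^*$, other parameters give the same distribution of the data, and no method can recover $\theta^*$.

### 4.2 Main result

The results are governed by the quantity

$$N_\beta=m^{d/(2\beta+d)},$$

which is the effective number of parameters needed to learn a forcing term in $H^\beta$ from $m$ samples.

**Theorem 1.** *Let Assumption 1 hold and let $0\le\beta<\kappa$.*

*(i) Suppose that $m=O(n^{1+2\beta/d})$. For every operator family and every $u^*\in H^{s+\beta}$ satisfying Assumptions 2 and 3,*

$$|\hat\theta-\theta^*|=o_P\big(\sqrt{N_\beta/n}\big).$$

*In particular, $\hat\theta\to\theta^*$ in probability.*

*(ii) Suppose that $m/n^{1+2\beta/d}$ is unbounded. In Example 1, where $\theta^*=1$, there is a fixed $u^*\in H^{2+\beta}$ satisfying Assumption 3 such that*

$$\limsup_{n\to\infty}\mathbb P(\hat\theta=2)=1.$$

The two parts are proved in Appendices C and E. Taking $\beta=0$ shows that the estimator is universally consistent exactly when $m=O(n)$. For larger $m$, keeping only $n$ of the forcing measurements restores universal consistency.

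The threshold has a simple interpretation. A wrong operator increases (2) by an amount of order $n$, since one can still fit the forcing data and give up on the solution data. A better prior for the forcing term can decrease (2) by an amount of order $N_\beta$. The condition in the theorem is $N_\beta=O(n)$.

Smoothness beyond that of the RKHS does not move the threshold further.

**Proposition 2.** *Under Assumptions 1–3, the estimator is consistent if $u^*\in H^\tau$ and $m=o(n^{1+2\kappa/d})$. If $m/n^{1+2\kappa/d}\to\infty$, then in Example 1 we have $\mathbb P(\hat\theta=2)\to1$ for every nonzero $u^*\in C_c^\infty(\Omega_1)$.*

### 4.3 The case of the Gaussian kernel

Raissi et al. (2017) use the Gaussian kernel. For this kernel we obtain universal consistency under a mild restriction on the amplitude.

**Proposition 3.** *Let $k_\ell$ be Gaussian, and restrict $a$ to $[0,n^b]$ for any fixed $b>0$. Under Assumptions 1–3, if $m\asymp n$, then $\hat\theta\to\theta^*$ in probability for every $u^*\in H^s$.*

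Theorem 1(i) and Proposition 3 also hold when the two noise variances are fitted in a compact range. See the remark at the end of Appendix C.

### 4.4 Convergence rates in the elliptic case

Write $\mathcal D_\theta^\dagger$ for the formal adjoint of $\mathcal D_\theta$.

**Assumption 4 (Ellipticity).** The boundary $\partial\Omega$ is smooth, $p_X,p_Z\in C^\infty(\overline\Omega)$, and $\theta^*$ is interior to $\Theta$. Each $\mathcal D_\theta$ is elliptic on $\overline\Omega$, and $\mathcal D_\theta^\dagger$ is injective on $H_0^s$.

For second-order elliptic operators, injectivity follows from unique continuation (Aronszajn, 1957) after extension by zero. The operator conditions therefore hold in Example 1.

Let $\varrho=n/m$. For $u\in L^2$, let $\phi\in H_0^s$ solve

$$\mathcal D_\theta\big(p_X^{-1}\mathcal D_\theta^\dagger\phi\big)+\varrho\,p_Z^{-1}\phi=\mathcal P_ku,\tag{3}$$

and define $\Gamma_{\theta,k}u=p_X^{-1}\mathcal D_\theta^\dagger\phi$ and $\Lambda_{\theta,k}u=p_Z^{-1}\phi$. We drop the index $\theta$ when $\theta=\theta^*$. Define a score vector and an information matrix by

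$$\Xi_k=-\frac1n\sum_i\epsilon_i\,\Gamma_ku^*(x_i)+\frac1m\sum_j\eta_j\,\Lambda_ku^*(z_j),$$

$$\mathcal I_{kl}(\varrho)=\int\Gamma_ku^*\,\Gamma_lu^*\,p_X+\varrho\int\Lambda_ku^*\,\Lambda_lu^*\,p_Z.$$

For Gaussian noise, $n\mathcal I(\varrho)$ is the Fisher information at $t=0$ of the submodel $t\mapsto(\theta^*+t,\ u^*-\sum_kt_k\Gamma_ku^*)$. Indeed, by (3), the derivatives of its two regression functions are $-\Gamma_ku^*$ and $\varrho\Lambda_ku^*$. We call an estimator *efficient* if its limiting covariance attains the Cramér–Rao bound of this submodel.

**Theorem 4.** *Let $0\le\beta<\kappa$.*

*(i) Under Assumptions 1–4, if $u^*\in H^{s+\beta}$ and $N_\beta\log n=O(n)$, then*

$$\hat\theta-\theta^*=\mathcal I(\varrho)^{-1}\Xi+o_P(N_\beta/n).$$

*In particular, if $m=O(n^{1/2+\beta/d})$ and $n/m\to\varrho_0\ge0$, then*

$$\sqrt n(\hat\theta-\theta^*)\Rightarrow\mathrm N\big(0,\mathcal I(\varrho_0)^{-1}\big).$$

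*(ii) Consider Example 1 under Assumptions 1 and 4. If $m\asymp n^\gamma$ with $\gamma\ge1$ and $\gamma>1/2+\beta/d$, there is a fixed $u^*\in H^{2+\beta}$ satisfying Assumption 3 such that $\sqrt n|\hat\theta-\theta^*|\to\infty$ in probability along a subsequence.*

The two parts are proved in Appendices D and E. Since $\kappa>d/2$, for balanced samples every Matérn prior with $\nu>s$ is efficient on all of $H^{s+d/2}$. For $m\asymp n^\gamma$ with $\gamma\ge1$, the worst-case behavior over elliptic problems is as follows.

| Sample size exponent | Behavior on $H^{s+\beta}$ |
|---|---|
| $\gamma\le\frac12+\frac\beta d$ | efficient |
| $\frac12+\frac\beta d<\gamma\le1+\frac{2\beta}d$ | consistent, but not at rate $n^{-1/2}$ |
| $\gamma>1+\frac{2\beta}d$ | inconsistent |

## 5 Conclusions

Marginal likelihood recovers the coefficients of a linear differential equation even when the solution is much rougher than the prior. Its behavior depends on how the effective dimension $N_\beta$ of the forcing term compares with the number of solution measurements. The threshold is $N_\beta\asymp n$ for consistency and, at the level of exponents, $N_\beta\asymp\sqrt n$ for efficiency.

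Our results do not cover noiseless observations or the regime $m\ll n$. Efficiency for non-elliptic operators and sharp thresholds for the Gaussian kernel also remain open.

## Appendix A. Notation and RKHS basics

The constants $c,C>0$ do not depend on $n$, $m$ or $\zeta$. An event holds *w.h.p.* if its probability tends to one. We write $\delta=\hat\theta-\theta^*$ and omit the index $\ell$ from $\mathcal H_\ell$. The empirical norms are

$$\|G\|_X^2=\frac1n\sum_iG(x_i)^2,\qquad\|G\|_Z^2=\frac1m\sum_jG(z_j)^2.$$

In matrix expressions and inside the Euclidean norm $|\cdot|$, a pair of functions $(G_1,G_2)$ stands for the vector $(G_1(x_i),G_2(z_j))\in\mathbb R^{n+m}$. Set

$$A_\theta g=(g,\mathcal D_\theta g),\qquad F=A_{\theta^*}u^*,\qquad\xi=(\epsilon,\eta),$$

so that $Y=F+\xi$. Let $\hat A:\mathcal H\to\mathbb R^{n+m}$ be the sampled version of $A_\theta$. Then $K_\zeta=a\hat A\hat A^*$. Define

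$$S=(I+K_\zeta)^{-1},\qquad T=I-S,\qquad\mathcal N(a)=(ma)^{d/(2\kappa)}.$$

For every vector $v$, the normal equations of ridge regression give

$$v^\top Sv=\min_{g\in\mathcal H}\Big\{|v-\hat Ag|^2+\|g\|_{\mathcal H}^2/a\Big\}.\tag{4}$$

The minimizer is $g_v=a\hat A^*Sv$. It satisfies $\hat Ag_v=Tv$ and $|\hat Ag_v|^2+\|g_v\|_{\mathcal H}^2/a=v^\top Tv$. At $a=0$ we use $g_v=0$ and $0/0=0$. At $\zeta=\hat\zeta$, we write $\hat u=g_Y$ for the posterior mean and $\bar u=g_F$ for its noiseless counterpart.

**Definition.** A deterministic sequence $N$ is *admissible* if $\log^2m\le N=o(m)$ and there are deterministic functions $u_0\in H^\tau$ such that, for large $n$,

$$\|u_0-u^*\|_s^2+\lambda\|u_0\|_\tau^2\le N/m,\qquad\text{where }\lambda=N^{-2\kappa/d}.\tag{5}$$

**Lemma 5.** *If $u^*\in H^{s+\beta}$ with $0\le\beta<\kappa$, there is an admissible sequence $N=o(N_\beta)$. If $u^*\in H^\tau$, then $N=CN_\kappa$ is admissible for $C$ large enough.*

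*Proof.* Extend $u^*$ to an element of $H^{s+\beta}(\mathbb R^d)$, and let $u_R$ retain its frequencies of modulus at most $R$. Since $\beta<\kappa$, dominated convergence gives

$$\|u_R-u^*\|_s^2+R^{-2\kappa}\|u_R\|_\tau^2=o(R^{-2\beta}).$$

Note that $N_\beta/m=N_\beta^{-2\beta/d}$. Hence (5) holds with $N=R^d=\omega N_\beta$, provided $\omega\to0$ slowly enough. For the second claim, take $u_0=u^*$. ∎

## Appendix B. Analysis of the criterion

### B.1 Spectral properties

**Lemma 6.** *(i) For every design and every $\zeta$,*

$$\operatorname{tr}T\le\log\det(I+K_\zeta)\le C\mathcal N(a).$$

*(ii) Let $N'\to\infty$ be deterministic with $N'=o(m)$. W.h.p., for every $\zeta$ with $\mathcal N(a)\ge N'$, there is a subspace $\mathcal U\subset\mathbb R^{n+m}$ of dimension at least $cN'$ on which $v^\top Tv\ge|v|^2/2$. The constant $c$ does not depend on the sequence $N'$. In Example 1, the vectors of $\mathcal U$ vanish at all sample points outside $Q_0$.*

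*Proof.* (i) This is a bound of Birman–Solomyak type. Use a bounded linear extension of $H^\kappa$ to periodic functions on a large cube, and require the lowest Fourier coefficients to vanish. By Cauchy–Schwarz, for every $j\ge1$ this gives a subspace of codimension at most $j$ on which

$$\|G\|_\infty^2\le Cj^{1-2\kappa/d}\|G\|_\kappa^2.$$

Apply this to $g$ and to $\mathcal D_\theta g$. On a subspace of $\mathcal H$ of codimension at most $2j$, every row of $\hat A$ then has squared norm at most $Cj^{1-2\kappa/d}$. The ordered eigenvalues $\mu_i$ of $K_\zeta$ therefore satisfy $\sum_{i>2j}\mu_i\le Cma\,j^{1-2\kappa/d}$.

Together with $\mu_1\le Cma$, this yields $\mu_i\le Cma\,i^{-2\kappa/d}$. Consequently,

$$\sum_i\frac{\mu_i}{1+\mu_i}\le\sum_i\log(1+\mu_i)\le\int_0^\infty\log(1+Cma\,t^{-2\kappa/d})\,dt\le C\mathcal N(a).$$

(ii) By Assumption 2 and compactness, we can split $\Theta$ into finitely many pieces with the following property. For each piece there are a cube $Q_0\subset\Omega$ and a multi-index $|\alpha|=s$ whose coefficient is bounded away from zero on $Q_0$. It suffices to treat one piece.

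Fix $b\in C_c^\infty((0,1)^d)$ equal to $x^\alpha/\alpha!$ on $[1/3,2/3]^d$. Partition $Q_0$ into cubes $Q=x_Q+[0,h)^d$, and set $g_Q(x)=h^sb((x-x_Q)/h)$. For small $h$, we have $|\mathcal D_\theta g_Q|\ge c$ on the middle third of $Q$. Disjointness of supports, followed by interpolation between integer orders, gives

$$\Big\|\sum_Qt_Qg_Q\Big\|_{\mathcal H}^2\le Ch^{d-2\kappa}\sum_Qt_Q^2.$$

Take $h\sim C_1(N')^{-1/d}$, so that $h\to0$ and $mh^d\to\infty$. By Chebyshev's and Markov's inequalities, w.h.p. at least half of the cubes contain $cmh^d$ or more points $z_j$ in their middle third. For $g=\sum t_Qg_Q$ supported on these cubes, $|\hat Ag|^2\ge cmh^d\sum t_Q^2$.

If $C_1$ is large and $\mathcal N(a)\ge N'$, it follows that $\|g\|_{\mathcal H}^2/a\le|\hat Ag|^2$. Using $g/2$ in (4) with $v=\hat Ag$ gives $v^\top Sv\le|v|^2/2$. These vectors form the required subspace. ∎

In case (ii), $K_\zeta$ has at least $cN'$ eigenvalues that are at least one. Moreover, the orthogonal projection $\Pi_{\mathcal U}$ satisfies $\operatorname{tr}(\Pi_{\mathcal U}T^2)\ge cN'/4$.

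### B.2 An oracle inequality

Let $\mathcal Z=\Theta\times[0,m^{2\kappa/d}]\times\mathcal L$. A family indexed by $\mathcal Z$ is *regular* if it depends only on the design and w.h.p. is Lipschitz in $\zeta$ with constant at most $m^C$. By (1), $K_\zeta$ is regular. So are $S$, $T$, their products, and their products with $F$, since $|F|\le m$ w.h.p.

**Lemma 7.** *For regular families of matrices $\Upsilon_\zeta$ and vectors $v_\zeta$, w.h.p. and for all $\zeta\in\mathcal Z$,*

$$|\xi^\top\Upsilon_\zeta\xi-\operatorname{tr}\Upsilon_\zeta|\le C(1+\|\Upsilon_\zeta\|_{\rm HS})\log m,\qquad|v_\zeta^\top\xi|\le C(1+|v_\zeta|)\log m.$$

*Proof.* Condition on the design. Apply result (R1) of Appendix F and a union bound on a net of mesh $m^{-C'}$, which has polynomial size. Since $|\xi|\le m$ w.h.p., a large $C'$ extends the bounds to all of $\mathcal Z$. ∎

Define

$$\mathcal B(\zeta)=F^\top SF,\qquad\mathcal V(\zeta)=\log\det(I+K_\zeta)-\operatorname{tr}T.$$

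We have $|SF|^2\le\mathcal B$. Since $-\log(1-t)-t\ge t^2/2$ on $[0,1)$, we also have $\|T\|_{\rm HS}^2\le2\mathcal V$. Expanding (2) gives

$$M-|\xi|^2=\mathcal B+\mathcal V+2F^\top S\xi-(\xi^\top T\xi-\operatorname{tr}T).$$

By Lemma 7, the last two terms are together at most $\frac12(\mathcal B+\mathcal V)+C\log^2m$ in absolute value, uniformly on $\mathcal Z$. Therefore, w.h.p., if $\hat\zeta\in\mathcal Z$ then

$$(\mathcal B+\mathcal V)(\hat\zeta)\le3\inf_{\mathcal Z}(\mathcal B+\mathcal V)+C\log^2m.\tag{6}$$

**Proposition 8.** *Let $N$ be admissible. Then $\hat\zeta\in\mathcal Z$ w.h.p., and*

$$(\mathcal B+\mathcal V)(\hat\zeta)=O_P(N),\qquad\mathcal N(\hat a)=O_P(N).$$

*The second bound is equivalent to $m\lambda\hat a=O_P(1)$. For both $g=\bar u$ and $g=\hat u$,*

$$|A_{\hat\theta}g-F|^2+\|g\|_{\mathcal H}^2/\hat a+m\lambda\|g\|_\tau^2=O_P(N).\tag{7}$$

*Proof.* Apply Lemma 6(ii) with $N'=m/\sqrt{\log m}$ and $a=m^{2\kappa/d-1}$. Since $K_\zeta$ is linear in $a$, for every $a\ge m^{2\kappa/d}$ it has at least $cN'$ eigenvalues that are at least $m$. For these amplitudes, $M\ge cm\sqrt{\log m}$. At $a=0$ we have $M=|Y|^2=O_P(m)$. Hence $\hat\zeta\in\mathcal Z$ w.h.p.

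Next take $\theta=\theta^*$ and $a=1/(m\lambda)$, so that $\mathcal N(a)=N$. Lemma 6(i) gives $\mathcal V\le CN$. Using $u_0$ in (4), followed by (5) and Markov's inequality, gives $\mathcal B=O_P(N)$. The first bound now follows from (6).

For any fixed $L$, Lemma 6(ii) shows that w.h.p. $\mathcal N(\hat a)\ge LN$ implies $\mathcal V(\hat\zeta)\ge cLN$. Letting $L$ grow proves the second bound.

For $\bar u$, (7) follows from (4) and these two bounds. For $\hat u=\bar u+g_\xi$, we additionally use $\xi^\top T\xi=O_P(N)$, which follows from Lemmas 6(i) and 7. ∎

## Appendix C. Consistency

### C.1 A sampling inequality

At the threshold of Theorem 1, $N/n$ may tend to zero arbitrarily slowly. We therefore need to pass from empirical to population norms without losing a logarithm. As in Krieg and Sonnleitner (2024), we do so by measuring the error in a weaker norm and adapting the scale to the local gaps in the sample.

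**Lemma 9.** *Let $\mathcal K\subset\Omega$ be compact, $h\to0$ and $nh^d\to\infty$. W.h.p., every $G\in H^\kappa$ satisfies*

$$\|G\|_{L^1(\mathcal K)}\le C\big(\|G\|_X+h^\kappa\|G\|_\kappa\big).$$

*The same holds for $\|\cdot\|_Z$ when $mh^d\to\infty$.*

*Proof.* Cover $\mathcal K$ by a union $U\subset\Omega$ of dyadic cubes of a fixed side $h_*$. We may assume that $h$ is a power of two.

Call a dyadic cube $Q\subset U$ *good* if it contains at most $C_1n|Q|$ sample points and

$$\sum_{x_i\in Q}\pi(x_i)^2\ge c_1n|Q|\,\|\pi\|_{L^\infty(Q)}^2$$

for all polynomials $\pi$ of degree less than $\kappa$. Apply Bernstein's inequality to the finitely many entries of the Gram matrix of the rescaled monomials. For suitable $c_1,C_1$, it shows that $Q$ fails to be good with probability at most $Ce^{-cn|Q|}$.

On a good cube of side $h_Q$, approximating $G$ by the polynomial in (R2) gives

$$|Q|\,\|G\|_{L^\infty(Q)}^2\le C\Big(\frac1n\sum_{x_i\in Q}G(x_i)^2+h_Q^{2\kappa}|G|_{H^\kappa(Q)}^2\Big).$$

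For $2^kh\le h_*$, let $U_k$ be the union of the good cubes of side $2^kh$. Summing over these disjoint cubes yields

$$\|G\|_{L^2(U_k)}\le C2^{k\kappa}\big(\|G\|_X+h^\kappa\|G\|_\kappa\big).$$

W.h.p. all cubes of side $h_*$ are good. Assign each point of $U$ to the first $U_k$ containing it. Cauchy–Schwarz then gives

$$\|G\|_{L^1(U)}\le|U|^{1/2}\|G\|_{L^2(U_0)}+\sum_{k\ge1}|U\setminus U_{k-1}|^{1/2}\|G\|_{L^2(U_k)}.$$

The result follows because

$$\mathbb E\sum_{k\ge1}2^{k\kappa}|U\setminus U_{k-1}|^{1/2}\le C\sum_{k\ge1}2^{k\kappa}e^{-cnh^d2^{kd}}\longrightarrow0.\qquad∎$$

### C.2 Proofs of the consistency statements

*Proof of Theorem 1(i) and of the first part of Proposition 2.* Lemma 5 provides an admissible $N=o(n)$. By Assumption 3, there are $\psi_1,\dots,\psi_p\in C_c^\infty(\Omega)$ for which $(\int\psi_k\mathcal P_lu^*)_{kl}$ is the identity matrix. Integration by parts gives

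$$\delta_k=\int\psi_k(\mathcal D_{\hat\theta}\bar u-f)-\int(\bar u-u^*)\,\mathcal D_{\hat\theta}^\dagger\psi_k.$$

Let $(G_1,G_2)=A_{\hat\theta}\bar u-A_{\theta^*}u_0$, and let $\mathcal K$ contain the supports of the $\psi_k$. Then

$$|\delta|\le C\big(\|G_1\|_{L^1(\mathcal K)}+\|G_2\|_{L^1(\mathcal K)}+\|u_0-u^*\|_s\big).\tag{8}$$

By (5) and (7),

$$\|G_1\|_X^2+\|G_2\|_Z^2+\lambda\|G_1\|_\kappa^2+\lambda\|G_2\|_\kappa^2=O_P(N/n).$$

Lemma 9 with $h=N^{-1/d}$ now gives

$$|\delta|=O_P(\sqrt{N/n}).\tag{9}$$

This proves consistency. In Theorem 1(i) we have $N=o(N_\beta)$, which gives the stated rate. ∎

*Proof of Proposition 3.* Choose $\kappa>(1+b)d/2$. The Gaussian RKHS embeds in $H^{s+\kappa}$, uniformly in $\ell$. Lemma 6(i) uses only this embedding. The matrix $K_\zeta$ is regular because the kernel is smooth in $\ell$, so (6) holds with $\mathcal Z$ replaced by $\Theta\times[0,n^b]\times\mathcal L$.

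For fixed $\ell$, the Gaussian RKHS is dense in $H^s$ on a bounded Lipschitz domain (Bona-Pellissier et al., 2026, Lemma 2 and Section 4.3). We can therefore choose $u_0\to u^*$ in $H^s$ with $\|u_0\|_{\mathcal H}^2=o(n)$. Taking $\theta=\theta^*$ and $a=1$ in (6) gives $\mathcal B(\hat\zeta)=o_P(n)$.

Let $h^{2\kappa}=n^{-1-b}$, so that $nh^d\to\infty$. By (4), $|A_{\hat\theta}\bar u-F|^2=o_P(n)$ and $h^\kappa\|\bar u\|_{s+\kappa}=o_P(1)$. The conclusion follows from (8) and Lemma 9. ∎

**Remark (Fitted noise variances).** Replace $I$ in (2) by $\Sigma=\operatorname{diag}(\sigma_X^2I_n,\sigma_Z^2I_m)$, with $(\sigma_X,\sigma_Z)$ fitted in a compact subset of $(0,\infty)^2$ containing $(1,1)$. In Section B.2, use $S=(K+\Sigma)^{-1}$, $T=I-S$ and $\mathcal V=-\log\det S-\operatorname{tr}T$. Since $\|S\|\le C$, we still have $|SF|^2\le C\mathcal B$ and $\|T\|_{\rm HS}^2\le C\mathcal V$, so (6) holds.

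The bounds on $\hat a$ and $\bar u$ then follow as before from three facts. First, $\mathcal B\ge cF^\top(I+K)^{-1}F$. Second, each eigenvalue of $K$ that is at least $2$ contributes at least $c$ to $\mathcal V$. Third, the log-determinant changes by at most $Cm$. These bounds are all that the two preceding proofs use.

## Appendix D. The elliptic setting

Throughout this appendix, $N$ is admissible, $N\log n=o(n)$, and $r=\sqrt{N/n}$.

### D.1 Operator properties

By Assumption 4, (R4) and compactness of $\Theta$, we have $\|\phi\|_s\le C\|\mathcal D_\theta^\dagger\phi\|_0$ on $H_0^s$. The bilinear form of (3) is therefore coercive, uniformly in $\theta$ and in bounded $\varrho\ge0$. Its solution operator from $H^{-s}$ to $H_0^s$ is bounded and is Lipschitz in $(\theta,\varrho)$. By (R4), it is also uniformly bounded from $H^t$ to $H^{t+2s}$ for each $t\ge0$.

It follows that $\Gamma_{\theta,k}$ and $\Lambda_{\theta,k}$ are uniformly bounded on $L^2$ and on $H^\tau$. As operators on $L^2$, they are Lipschitz in $(\theta,\varrho)$.

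For pairs of functions, define

$$\langle G,G'\rangle=\int G_1G_1'p_X+\int G_2G_2'p_Z,$$

and let $\langle\cdot,\cdot\rangle_{n,m}$ replace each integral by the corresponding sample average. Set $W_{\theta,k}u=(-\Gamma_{\theta,k}u,\Lambda_{\theta,k}u)$. Since $\phi\in H_0^s$, integration by parts gives

$$\langle A_\theta g,W_{\theta,k}u\rangle=0\qquad\text{for all }g\in H^s.\tag{10}$$

Testing (3) against the solution for another index gives

$$\langle(0,\mathcal P_lu^*),W_{\theta^*,k}u^*\rangle=\mathcal I_{kl}(\varrho).\tag{11}$$

The matrix $\mathcal I(\varrho)$ is the Gram matrix, for the form of (3), of $p$ solutions that are linearly independent by Assumption 3. It is thus positive definite. It is also continuous in $\varrho\ge0$, so its inverse is bounded.

### D.2 Concentration

On $H^\kappa$, define $|\!|\!|G|\!|\!|^2=\|G\|_0^2+\lambda\|G\|_\kappa^2$. For pairs, we add the squared norms of the components. Write $\mathbb G(G)=\frac1n\sum_iG(x_i)-\int Gp_X$.

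**Lemma 10.** *With suprema over $|\!|\!|G|\!|\!|\le1$ and $|\!|\!|G'|\!|\!|\le1$, the following bounds hold, as do their analogues for the second sample.*

*(a)* $\sup|\mathbb G(GG')|=O_P(r\sqrt{\log n})$.

*(b)* $\sup|\frac1n\sum_i\epsilon_iG(x_i)|=O_P(r)$.

*(c)* $\sup|\mathbb G(qG)|=O_P(r\|q\|_0)$ *for every deterministic sequence $q\in L^2$.*

*In particular, w.h.p., $\|G\|_X^2+\lambda\|G\|_\kappa^2\asymp|\!|\!|G|\!|\!|^2$ for all $G\in H^\kappa$, and likewise for $\|\cdot\|_Z$.*

*Proof.* The interpolation inequality $\|G\|_\infty\le C\|G\|_0^{1-d/(2\kappa)}\|G\|_\kappa^{d/(2\kappa)}$ gives

$$\|G\|_\infty^2\le CN|\!|\!|G|\!|\!|^2.\tag{12}$$

Evaluation at $x$ therefore has a representer $\varphi_x$ of squared norm at most $CN$. The suprema in (b) and (c) are norms of averages of independent centered vectors. Their second moments are at most $CN/n$ and $CN\|q\|_0^2/n$, respectively.

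For (a), apply (R3) to $Z=\varphi_x\otimes\varphi_x$. We have $\|Z\|\le CN$, $\mathbb EZ^2\preceq CN\,\mathbb EZ$ and $\operatorname{tr}\mathbb EZ\le CN$. Also $\|\mathbb EZ\|\asymp1$, where the lower bound follows by testing on a constant function. ∎

### D.3 Proof of Theorem 4(i)

By (9), $|\delta|=O_P(r)$, so $\hat\theta$ is interior w.h.p. Also $\hat a>0$ w.h.p., because at $a=0$ we have $\mathcal B=|F|^2\ge cn$ w.h.p.

Fix $k$. In this subsection, write $\Gamma=\Gamma_{\hat\theta,k}$ and $\Lambda=\Lambda_{\hat\theta,k}$, and set

$$E=A_{\hat\theta}\hat u-F,\qquad\widehat W=W_{\hat\theta,k}\hat u,\qquad W_0=W_{\theta^*,k}u_0,\qquad W_*=W_{\theta^*,k}u^*.$$

By (4), with $(\hat a,\hat\ell)$ held fixed, the pair $(\hat\theta,\hat u)$ minimizes

$$|Y-A_\theta u|^2+\|u\|_{\mathcal H}^2/\hat a+\log\det(I+K_\zeta).$$

Differentiate along the path that adds $t$ to $\theta_k$ and replaces $\hat u$ by $\hat u-t\Gamma\hat u$. Equation (3) reads $\mathcal P_k=\mathcal D_{\hat\theta}\Gamma+\varrho\Lambda$, so we obtain

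$$\langle\xi-E,\widehat W\rangle_{n,m}=\frac1{2n}\partial_{\theta_k}\log\det(I+K_{\hat\zeta})-\frac{\langle\hat u,\Gamma\hat u\rangle_{\mathcal H}}{n\hat a}.\tag{13}$$

**The left side.** Write $E=E'+E_0$, where $E'=A_{\hat\theta}\hat u-A_{\theta^*}u_0$ and $E_0=A_{\theta^*}(u_0-u^*)$. By (5), (7) and Lemma 10,

$$|\!|\!|E'|\!|\!|=O_P(r),\qquad\|E_0\|_0=O(r).$$

In particular, $\|\hat u-u_0\|_0=O_P(r)$. The mapping properties of Section D.1, together with (5) and (7), then give

$$|\!|\!|\widehat W-W_0|\!|\!|=O_P(r),\qquad\|W_0-W_*\|_0=O(r),\qquad|\!|\!|W_0|\!|\!|=O(1).$$

Apply Lemma 10(b) to $\widehat W-W_0$ and a variance bound to $W_0-W_*$. Since $r\ge n^{-1/2}$, this yields

$$\langle\xi,\widehat W\rangle_{n,m}=\Xi_k+O_P(r^2).$$

By Cauchy–Schwarz, replacing $\widehat W$ by $W_0$ changes both $\langle E,\widehat W\rangle_{n,m}$ and $\langle E,\widehat W\rangle$ by $O_P(r^2)$. Next apply Lemma 10(c) componentwise, with $(q,G)=(W_0,E')$ and with $(q,G)=(E_0,W_0)$. We conclude that

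$$\langle E,\widehat W\rangle_{n,m}=\langle E,\widehat W\rangle+O_P(r^2).$$

Finally, $E=A_{\hat\theta}(\hat u-u^*)+(0,\sum_l\delta_l\mathcal P_lu^*)$. By (10) and (11),

$$\langle E,\widehat W\rangle=(\mathcal I(\varrho)\delta)_k+O_P(r^2).$$

**The right side.** The second term of (13) is $O_P(r^2)$, by (7) and the boundedness of $\Gamma$ on $\mathcal H$.

For the first term, let $\mathcal C=(\hat a^{-1}I+\hat A^*\hat A)^{-1}$, and let $\hat V:\mathcal H\to\mathbb R^{n+m}$ sample the pair $(-\Gamma g,\varrho\Lambda g)$. Then $\partial_{\theta_k}\hat A=\hat A\Gamma+\hat V$, and

$$\tfrac12\partial_{\theta_k}\log\det(I+K_{\hat\zeta})=\operatorname{tr}(\Gamma\mathcal C\hat A^*\hat A)+\operatorname{tr}(\hat V\mathcal C\hat A^*).$$

The operator $\mathcal C\hat A^*\hat A$ is positive, with trace $\operatorname{tr}T=O_P(N)$. The first trace is therefore $O_P(N)$. The second is at most $\|\hat V\mathcal C^{1/2}\|_{\rm HS}(\operatorname{tr}T)^{1/2}$ in absolute value.

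By (12), Lemma 10 and $m\lambda\hat a=O_P(1)$, uniformly in $g\in\mathcal H$,

$$\|\Gamma g\|_\infty^2+\|\Lambda g\|_\infty^2\le CN\big(\|g\|_0^2+\lambda\|g\|_\tau^2\big)\le O_P(N/n)\,\langle g,\mathcal C^{-1}g\rangle_{\mathcal H}.$$

Summing over the rows of $\hat V$ gives

$$\|\hat V\mathcal C^{1/2}\|_{\rm HS}^2\le(n+m\varrho^2)\,O_P(N/n)=O_P(N).$$

The right side of (13) is thus $O_P(r^2)$.

Combining the two sides gives $\mathcal I(\varrho)\delta=\Xi+O_P(N/n)$. Lemma 5 allows $N=o(N_\beta)$, which proves the expansion. The vector $\sqrt n\,\Xi$ has covariance $\mathcal I(\varrho)$, and its weight functions converge in $L^2$ as $\varrho\to\varrho_0$. The central limit theorem completes the proof. ∎

## Appendix E. Sharpness of the thresholds

We work in Example 1, with a nonzero target compactly supported in $\Omega_1$. Such a target satisfies Assumption 3, since $\mathcal P_1u^*=-\Delta u^*\ne0$. Let $\Psi=(u^*,0)$, so that $|\Psi|^2=O_P(n)$.

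### E.1 The derivative of the criterion

**Lemma 11.** *Let $N$ be admissible, and let $N'\le N$ tend to infinity. If $\mathcal N(\hat a)\ge N'$ w.h.p., then w.h.p., at $\hat\zeta$,*

$$\frac{1+\hat\theta}2\,\partial_\theta M\le\min\Big\{F^\top S\Psi,\ \frac{|\Psi|^2}4\Big\}-cN'+O_P\big(\sqrt{N+n}\,\log m\big).$$

*Proof.* Let $J$ be the diagonal matrix with entry $1$ at each $x_i$ and entry $(1-\chi(z_j))/(1+\theta\chi(z_j))$ at each $z_j$. Then $0\preceq J\preceq I$, $JF=\Psi$, and

$$(1+\theta)\,\partial_\theta K_\zeta=(I-J)K_\zeta+K_\zeta(I-J).$$

Since $\hat a>0$, stationarity in $a$ gives $\operatorname{tr}T=Y^\top STY$. Differentiating (2) in $\theta$ and using this identity, we find

$$\frac{1+\hat\theta}2\,\partial_\theta M=Y^\top SJTY-\operatorname{tr}(JT).$$

We substitute $Y=F+\xi$ and treat the three resulting terms.

The signal term is $F^\top S\Psi-(SF)^\top J(SF)$. It is at most $F^\top S\Psi$. Completing the square on the first $n$ coordinates shows that it is also at most $|\Psi|^2/4$.

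The linear term is $v^\top\xi$, where $v=TJSF+SJTF$ satisfies $|v|\le2\sqrt{\mathcal B}+|\Psi|$. The quadratic term has matrix $SJT$, whose Hilbert–Schmidt norm is at most $\sqrt{2\mathcal V}$. Both families are regular. By Lemma 7 and Proposition 8, these two terms sum to

$$\operatorname{tr}(JTS)+O_P\big(\sqrt{N+n}\,\log m\big).$$

Finally, $\operatorname{tr}(JTS)-\operatorname{tr}(JT)=-\operatorname{tr}(JT^2)$. The entries of $J$ equal one at all points in $Q_0$, so $J\succeq\Pi_{\mathcal U}$ for the subspace of Lemma 6(ii). Hence $\operatorname{tr}(JT^2)\ge cN'$. ∎

*Proof of the second part of Proposition 2.* Take $N=CN_\kappa$, so that $n=o(N)$. W.h.p., $|F|^2\ge cm$, while $|F-A_{\hat\theta}\bar u|^2=o_P(m)$ and $|A_{\hat\theta}\bar u|^2\le Cm\|\bar u\|_{\mathcal H}^2$. Therefore $\|\bar u\|_{\mathcal H}\ge c$ w.h.p.

By (7), $1/\hat a=O_P(N)$, which gives $N/\mathcal N(\hat a)=O_P(1)$. Choose $N'=o(N)$ with $n+\sqrt N\log m=o(N')$. Lemma 11 gives $\partial_\theta M(\hat\zeta)<0$ w.h.p. At a minimizer, this is possible only if $\hat\theta=2$. ∎

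### E.2 Construction of the target

Fix a nonzero $\psi\in C_c^\infty(\Omega_1)$. Let $\omega_1=1/2$ and $\omega_{i+1}=\omega_i^2$. We will choose a subsequence $(n_i,m_i)$ with $m_i$ increasing. Evaluating $N_\beta$ at $m_i$, set

$$N=\omega_i^3N_\beta,\qquad N'=\omega_i^4N_\beta,\qquad R_i=(N')^{1/d},\qquad b_i=\omega_i\sqrt{N_\beta/m_i}.$$

Writing $x^1$ for the first coordinate of $x$, define

$$e_i(x)=\psi(x)\cos(R_ix^1),\qquad u^{(i)}=\sum_{j\le i}b_jR_j^{-2}e_j,\qquad u^*=\lim_iu^{(i)}.$$

For $R_i\ge1$ and each fixed real $t$, we have $\|e_i\|_{H^t(\mathbb R^d)}\le CR_i^t$. Since $b_iR_i^\beta\le\omega_i$, the series converges in $H^{2+\beta}$ and in $C^2$.

We choose $n_i$ recursively, large enough that

$$\omega_i^{-1}\le\log n_i,\qquad R_i\ge i,\qquad R_i^{-\kappa}\|u^{(i-1)}\|_\tau\le b_i/i.\tag{14}$$

The last condition can be met because, for fixed $\omega_i$, the ratio $R_i^{-\kappa}/b_i$ is proportional to $N_\beta^{(\beta-\kappa)/d}$. The $n_i$ can be taken arbitrarily large within any prescribed subsequence.

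**Lemma 12.** *The target $u^*$ is nonzero. Along $(n_i,m_i)$, the sequence $N$ is admissible, $\sqrt N\log m=o(N')$, and $\mathcal N(\hat a)\ge N'$ w.h.p.*

*Proof.* By (14), $N$ and $N'$ equal a positive power of $m$ up to logarithmic factors. This gives $N\ge\log^2m$ and $\sqrt N\log m=o(N')$. Also $N=o(m)$, and $N/m=\omega_ib_i^2$.

Take $u_0=u^{(i)}$. Then

$$\|u^*-u_0\|_2\le C\sum_{j>i}b_j\le C\omega_ib_i,\qquad\lambda\|u_0\|_\tau^2\le C\omega_i^{2\kappa/d}b_i^2.$$

Since $2\kappa/d>1$, condition (5) holds for large $i$.

By duality, $|\int e_iG|\le CR_i^{-\kappa}\|G\|_\kappa$. Combining this with (14) and $\int e_i\Delta e_i=-\|\nabla e_i\|_0^2$ gives

$$\int e_i\Delta u_0=-b_i\big(\tfrac12\|\psi\|_0^2+o(1)\big).\tag{15}$$

The same formula holds for $u^*$, which is therefore nonzero.

Let $\alpha=2/(1+\hat\theta)\in[2/3,2]$, so that $f=\mathcal D_{\hat\theta}(\alpha u^*)$, and let $G=\Delta(\bar u-\alpha u_0)$. By (5) and (7),

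$$\|G\|_Z+\sqrt\lambda\,\|G\|_\kappa=O_P(\sqrt{N/m})=o_P(b_i).$$

Lemma 9 with $h=N^{-1/d}$ gives $\int e_iG=o_P(b_i)$. By (15), it follows that $|\int e_i\Delta\bar u|\ge cb_i$ w.h.p.

On the event $\mathcal N(\hat a)<N'$, however, we have $m\hat a<R_i^{2\kappa}$. Then (7) gives

$$\Big|\int e_i\Delta\bar u\Big|\le CR_i^{-\kappa}\|\bar u\|_\tau=O_P(\sqrt{N/m})=o_P(b_i).$$

The probability of this event must therefore tend to zero. ∎

*Proof of Theorem 1(ii).* Since $N_\beta/n$ is unbounded, we can choose the subsequence so that, in addition, $n_i=o(N')$. Lemmas 11 and 12 give $\partial_\theta M(\hat\zeta)<0$ w.h.p. along it, and hence $\hat\theta=2$. ∎

### E.3 Proof of Theorem 4(ii)

If $\gamma>1+2\beta/d$, Theorem 1(ii) applies. Otherwise, after increasing $\beta$ slightly, we may assume that $N_\beta\asymp n^b$ with $1/2<b<1$.

We use the target and subsequence of Section E.2. By (14), every negative power of $n$ is negligible compared with every fixed power of $\omega_i$. By (9), $\hat\theta$ is interior w.h.p., so $\partial_\theta M(\hat\zeta)=0$. Lemma 11 then gives $F^\top S\Psi\ge cN'$ w.h.p. We will show that

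$$F^\top S\Psi=O_P(n|\delta|)+o_P(N').\tag{16}$$

Since $N'/\sqrt n\to\infty$, this proves the theorem.

**Step 1: decomposition.** Here $\Gamma$, $\Lambda$ and $W_*$ are evaluated at $\theta^*$. Let $v=u^*-2\Gamma u^*$. Since $\mathcal D_{\theta^*}u^*=2\mathcal P_1u^*$, equation (3) gives

$$\mathcal D_{\theta^*}v=2\varrho\Lambda u^*\in H^{4+\beta}.$$

Interior regularity shows that $v\in H^{6+\beta}_{\rm loc}$. The right side of (3) vanishes near $\partial\Omega$, so $v$ is smooth up to the boundary there. Thus $\|v\|_{6+\beta}\le C$. Since $\mathcal P_1u^*$ is bounded, the $L^q$ estimate in (R4) and Sobolev embedding also give $\|W_*\|_\infty\le C$.

We have the identity

$$\Psi=A_{\hat\theta}v-\delta\,(0,\mathcal P_1v)-2(-\Gamma u^*,\varrho\Lambda u^*).$$

Let $\bar E=A_{\hat\theta}\bar u-F$, whose sampled vector is $-SF$. Then

$$F^\top S\Psi=F^\top SA_{\hat\theta}v+\delta\,\bar E^\top(0,\mathcal P_1v)+2n\langle\bar E,W_*\rangle_{n,m}.\tag{17}$$

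**Step 2: the first two terms.** Let $\beta'=\min(\beta+1,\kappa)>\beta$. Apply (4) to the vector $A_{\hat\theta}v$, using as competitor the Fourier truncation of $v$ at $R_i$. Since $1/\hat a\le mR_i^{-2\kappa}$ w.h.p.,

$$(A_{\hat\theta}v)^\top SA_{\hat\theta}v=O_P(mR_i^{-2\beta'}).$$

By Cauchy–Schwarz, the first term of (17) is $O_P(\sqrt{Nm}\,R_i^{-\beta'})$. This is $o_P(N')$, because $mR_i^{-2\beta}$ equals $N_\beta$ up to a power of $\omega_i$.

Pointwise, $|\mathcal P_1v|\le|\mathcal D_{\theta^*}v|\le C\varrho$. The second term is therefore $O_P(|\delta|\varrho\sqrt{Nm})=O_P(n|\delta|)$.

**Step 3: the last term.** Write $\bar E=A_{\theta^*}(\bar u-u^*)+(0,\delta\mathcal P_1\bar u)$. By (10), integration by parts and $\|\bar u\|_0=O_P(1)$,

$$\langle\bar E,W_*\rangle=\delta\int\bar u\,\mathcal P_1^\dagger(p_Z\Lambda u^*)=O_P(|\delta|).$$

Define $\mathcal R(G)=\langle G,W_*\rangle_{n,m}-\langle G,W_*\rangle$. It remains to show that $\mathcal R(\bar E)=o_P(N'/n)$. A direct use of Lemma 10 gives only $O_P(N/n)$, so we compare $\bar u$ with a population minimizer.

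Let $[G,G']=n\int G_1G_1'p_X+m\int G_2G_2'p_Z$, and let $u_\zeta$ minimize

$$[A_\theta g-F,A_\theta g-F]+\|g\|_{\mathcal H}^2/a.$$

Set $E'_\zeta=A_\theta u_\zeta-A_{\theta^*}u_0$, $E_0=A_{\theta^*}(u_0-u^*)$ and $g=\bar u-u_{\hat\zeta}$. Then

$$\bar E=A_{\hat\theta}g+E'_{\hat\zeta}+E_0.$$

For a pair $G$, write $\|G\|_\sharp^2=n|\!|\!|G_1|\!|\!|^2+m|\!|\!|G_2|\!|\!|^2$. By (5), (7) and Lemma 10, the population objective at $\hat\zeta$ takes a value $O_P(N)$ at $\bar u$, and hence also at $u_{\hat\zeta}$. It follows that $\|E'_{\hat\zeta}\|_\sharp=O_P(\sqrt N)$.

Subtract the population normal equation from the empirical one, and test against $g$. This gives

$$|A_{\hat\theta}g|^2+\|g\|_{\mathcal H}^2/\hat a=[E'_{\hat\zeta}+E_0,A_{\hat\theta}g]-(E'_{\hat\zeta}+E_0)^\top A_{\hat\theta}g.$$

By Lemma 10(a) and (c), the right side is at most $O_P(r\sqrt{N\log n})\|A_{\hat\theta}g\|_\sharp$. By the norm equivalence in that lemma and $m\lambda\hat a=O_P(1)$, the quantity $\|A_{\hat\theta}g\|_\sharp^2$ is at most $O_P(1)$ times the left side. Therefore $|\!|\!|A_{\hat\theta}g|\!|\!|=O_P(r^2\sqrt{\log n})$. Lemma 10(c) now yields

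$$\mathcal R(A_{\hat\theta}g)=O_P(r^3\sqrt{\log n})=o_P(N'/n).$$

The family $E'_\zeta$ is deterministic. By (1) and the normal equation for $u_\zeta$, it is Lipschitz from $\mathcal Z$ to $H^\kappa\times H^\kappa$ with constant at most $m^C$. Apply Bernstein's inequality on a net of polynomial size, using (12) and $\|W_*\|_\infty\le C$. W.h.p., for all $\zeta\in\mathcal Z$,

$$|\mathcal R(E'_\zeta)|\le C\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt N\log n}n\Big)\big(1+|\!|\!|E'_\zeta|\!|\!|\big).$$

At $\hat\zeta$, this is $O_P(n^{-1/2}\log n)=o_P(N'/n)$. Finally, Chebyshev's inequality gives $\mathcal R(E_0)=O_P(n^{-1/2})$. This proves (16). ∎

## Appendix F. Useful results

**(R1) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\xi$ have independent, centered, uniformly sub-Gaussian coordinates of variance one. For a fixed matrix $\Upsilon$ and $t\ge1$,

$$\mathbb P\big(|\xi^\top\Upsilon\xi-\operatorname{tr}\Upsilon|>Ct\|\Upsilon\|_{\rm HS}\big)\le2e^{-t}.$$

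For a fixed vector $v$, we also have $\mathbb P(|v^\top\xi|>Ct|v|)\le2e^{-t}$.

**(R2) Polynomial approximation** (Dupont and Scott, 1980, with Sobolev embedding and scaling). Let $\kappa>d/2$, let $Q$ be a cube of side $h$, and let $G\in H^\kappa(Q)$. There is a polynomial $\pi$ of degree less than $\kappa$ such that

$$\|G-\pi\|_{L^\infty(Q)}\le Ch^{\kappa-d/2}|G|_{H^\kappa(Q)},$$

where $|\cdot|_{H^\kappa(Q)}$ is the Sobolev–Slobodeckij seminorm.

**(R3) Operator Bernstein inequality** (Tropp, 2015, Chapter 7; Minsker, 2017). Let $Z_i$ be independent copies of a self-adjoint Hilbert–Schmidt operator $Z$ on a separable Hilbert space. Suppose that $\|Z\|\le R$ and $\mathbb E(Z-\mathbb EZ)^2\preceq V$, with $V$ nonzero and trace class. For $t>0$, set $L=t+\log(14\operatorname{tr}V/\|V\|)$. With probability at least $1-e^{-t}$,

$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ\Big\|\le C\Big(\frac{RL}n+\sqrt{\frac{\|V\|L}n}\Big).$$

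**(R4) Elliptic regularity** (Agmon et al., 1959; Lions and Magenes, 1972, Chapter 2). Let $\Omega$ be bounded with smooth boundary, and let all coefficients be smooth on $\overline\Omega$.

- An elliptic operator $\mathcal D$ of order $s$ satisfies $\|\phi\|_s\le C(\|\mathcal D\phi\|_0+\|\phi\|_0)$ on $H_0^s$. If $\mathcal D$ is injective there, the last term can be dropped by compactness.
- For such an operator, $\mathcal Dv\in H^t_{\rm loc}$ implies $v\in H^{t+s}_{\rm loc}$.
- The solution operator of a coercive Dirichlet problem of order $2s$ is bounded from $H^t$ to $H^{t+2s}$ for $t\ge0$, and from $L^q$ to $W^{2s,q}$ for $2\le q<\infty$. The corresponding local estimates hold up to the boundary.
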